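\documentclass{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.35in]{geometry}
\biboptions{authoryear,round}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\gh}{\hat{\gamma}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Random Block Maxima to Every Order:\\ Edgeworth Expansions under Regular Variation Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wager proved that the random block maxima estimator of a positive tail index is asymptotically normal under a second-order condition. We show that it has joint Edgeworth expansions of every order for every distribution, discrete or not, at which it is consistent along all intermediate sequences. The expansions hold for all such distributions if and only if the threshold satisfies $k = O(n/\sqrt{\log n})$. For every intermediate threshold, the Kolmogorov distance from the standardized estimator to the normal law is asymptotic to $4/(9\sqrt{2\pi k})$, whatever the distribution.
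\end{abstract}

\maketitle

\section{Introduction}

Inference about a heavy tail usually rests on a normal approximation applied to a small part of the sample, so it matters both when the approximation is valid and how accurate it is. Let $X_1, \ldots, X_n$ be independent positive observations from a distribution $F$ in the Fr\'echet domain of attraction, that is,
\begin{equation}
\label{eq:frechet}
\lim_{t \to \infty} \frac{U(tx)}{U(t)} = x^\gamma \ \text{ for all } x > 0, \quad \text{where } U(t) = \inf\{x : F(x) \geq 1 - 1/t\}.
\end{equation}
The best known estimator of the tail index $\gamma > 0$ is that of \citet{hill}, which averages the $k$ largest log-excesses. It is consistent under \eqref{eq:frechet} \citep{mason}, but it need not be asymptotically normal \citep{cv95}. Most distribution theory therefore assumes the second-order condition
\begin{equation}
\label{eq:second}
\lim_{t \to \infty} \frac{U(tx)/U(t) - x^\gamma}{A(t)} = x^\gamma \, \frac{x^\rho - 1}{\rho} \ \text{ for all } x > 0.
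\end{equation}
Here $A(t) \to 0$ has constant sign, $\rho \leq 0$, and the last fraction is read as $\log x$ if $\rho = 0$.

\citet{wager} introduced the Random Block Maxima (RBM) estimator, which averages the top log-spacing over all subsamples of size $s = 2n/k$. His main result, Theorem 3.3, states that RBM estimators at proportional thresholds are asymptotically jointly normal. It assumes \eqref{eq:second} with $\rho < 0$, a finite limit for $\sqrt{k} A(n/k)$, and a power bound on $F$ near zero.

Statistics built from all subsamples appear already in \citet{segers}, and they have been studied further since. \citet{oz} prove asymptotic normality for a likelihood estimator based on all block maxima. \citet{osz} do so for $U$-statistics with location-scale invariant kernels. Both papers assume second-order conditions. \citet{pcm} give Berry--Esseen bounds for general $U$-statistics of growing degree. The RBM estimator is also close to the kernel estimators of \citet{cdm}.

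Two other lines of work bear on our question. \citet{cv97} and \citet{viharos} show that certain least-squares estimators of $\gamma$, suitably centered, are asymptotically normal under \eqref{eq:frechet} alone; these are first-order limit theorems. Edgeworth expansions for the Hill estimator are given by \citet{chengpan}, \citet{chs} and \citet{hs}, and applied to confidence intervals by \citet{chengpeng}. These need quantitative control of the convergence in \eqref{eq:frechet}, and they restrict $k$ accordingly. The general theory of symmetric statistics \citep{bgz86,bgz97,bg} does not bridge the two lines, because it imposes a Cram\'er-type condition on the linear part of the statistic.

In this paper we assume \eqref{eq:frechet} and
\begin{equation}
\label{eq:moment}
\EE|\log X_1|^\delta < \infty \ \text{ for some } \delta > 0.
\end{equation}
Given \eqref{eq:frechet}, this only restricts $F$ near zero, and it is weaker than Wager's condition there. We strengthen his theorem as follows.
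\begin{itemize}
\item The joint law of the RBM estimators has an Edgeworth expansion of every order, uniformly over convex sets, whenever $k = O(n/\sqrt{\log n})$. This includes every distribution and threshold allowed in Wager's theorem.
\item For every intermediate $k$, the first term of the univariate expansion is valid, and it does not depend on $F$.
\item The hypotheses cannot be weakened. Conditions \eqref{eq:frechet} and \eqref{eq:moment} are already necessary for consistency. If $k$ is not $O(n/\sqrt{\log n})$, there is an $F$ for which no expansion has error $O(k^{-1/2-\eta})$ for any $\eta > 0$.
\end{itemize}
We know of no earlier Edgeworth expansion for a tail index estimator that is valid without a second-order or smoothness assumption on the tail.

\section{Random Block Maxima}

For $2 \leq s \leq n$, let $H_s = \log X_{s,s} - \log X_{s-1,s}$ be the top log-spacing of a sample of size $s$. The RBM estimator $\gh_s$ is the $U$-statistic with kernel $H_s$ \citep[Lemma 3.1]{wager}. We write
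$$ k = 2n/s, \qquad \theta(s) = \EE H_s = \EE \gh_s \in [0, \infty], $$
and call the sequence $s = s(n)$, or $k = k(n)$, intermediate if $s \to \infty$ and $k \to \infty$.

Our analysis separates the randomness in $\gh_s$ from its dependence on $F$. Put $Q(u) = \log U(1/u)$ and realize the sample as $\log X_i = Q(V_i)$, with $V_i$ independent and uniform on $(0,1)$. Define a measure $\mu$ on $(0,1)$, a counting process and a weight function by
$$ \mu((a,b]) = Q(a) - Q(b), \qquad N(u) = \#\{i \leq n : V_i \leq u\}, \qquad \psi_s(j) = j \binom{n-j}{s-1} \Big/ \binom{n}{s}. $$
Proofs are collected in the Appendix.

\begin{lemm}
\label{lemm:rep}
For any $F$ on $(0,\infty)$, almost surely,
$$ \gh_s = \int \psi_s(N(u)) \, \mu(du), \qquad \text{and} \qquad \theta(s) = \int s u (1-u)^{s-1} \mu(du). $$
\end{lemm}

In this notation, \eqref{eq:frechet} says that
\begin{equation}
\label{eq:rv}
\lim_{u \downarrow 0} \mu((au, bu]) = \gamma \log (b/a) \ \text{ for all } 0 < a < b.
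\end{equation}
The exact Pareto law has $\mu^\circ(du) = \gamma \, du/u$. We write $\gh_s^\circ$ and $H_s^\circ$ for the statistics computed from the Pareto sample $V_i^{-\gamma}$.

\subsection{Examples}

The integer-valued variable $X = \lceil 1/V \rceil$ satisfies \eqref{eq:frechet} and \eqref{eq:moment} with $\gamma = 1$. It violates \eqref{eq:second}, because $U(2t)/U(t) = 2$ at every integer $t \geq 2$. Much coarser distributions are also allowed. Let $0 = x_0 < x_1 < \cdots$ tend to infinity with $x_{j+1} - x_j \to 0$ as slowly as we please, and let $\log X$ take values among the $x_j$ with $\PP[\log X > x_j] = e^{-x_j/\gamma}$. Then $\mu$ is purely atomic and \eqref{eq:rv} holds.

\section{Asymptotics of Random Block Maxima}
\label{sec:main}

Throughout this section, $F$ satisfies \eqref{eq:frechet} and \eqref{eq:moment}, and $s$ is intermediate. Let $s_1, \ldots, s_d$ be subsample sizes with $s_i/s \to b_i$, where the $b_i$ are positive and distinct. Wager's threshold multipliers are $a_i = 1/b_i$. Set
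$$ Z = \sqrt{k} \, \big(\gh_{s_i} - \theta(s_i)\big)_{i \leq d}, \qquad \chi(t) = \EE e^{\ii \langle t, Z \rangle}, $$
and let $\kappa_r(t)$ be the $r$-th cumulant of $\langle t, Z\rangle$. Define polynomials $P_j$, and signed measures $\cE_q$ with Fourier transforms $\widehat{\cE}_q$, by
\begin{equation}
\label{eq:edge}
\exp\Big\{\sum_{r \geq 3} z^{r-2} \, \frac{\ii^r \kappa_r(t)}{r!}\Big\} = \sum_{j \geq 0} z^j P_j(t), \qquad \widehat{\cE}_q(t) = e^{-\kappa_2(t)/2} \sum_{j = 0}^q P_j(t).
\end{equation}
The first identity is one of formal power series. Thus $\cE_q$ is the usual Edgeworth approximation with $q$ correction terms, and it involves the cumulants up to order $q+2$.

The first lemma shows that each cumulant behaves as in the Pareto model, and that the expansion is accurate at low frequencies.

\begin{lemm}
\label{lemm:low}
For each $r \geq 2$ and $t \in \RR^d$, the cumulant $\kappa_r(t)$ exists for large $n$, and
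\begin{equation}
\label{eq:cum}
k^{r/2 - 1} \kappa_r(t) \to 2^{r-1} (r-1)! \, \gamma^r \int_0^\infty \Big(\sum_{i=1}^d t_i b_i e^{-b_i x}\Big)^r dx.
\end{equation}
Moreover, for each $q \geq 0$ and $B > 0$ there are $C, c > 0$ such that, for large $n$,
$$ |\chi(t) - \widehat{\cE}_q(t)| \leq C |t| \big(k^{-(q+1)/2} e^{-c|t|^2} + k^{-B}\big) \ \text{ whenever } |t| \leq k^{1/8}. $$
\end{lemm}

High frequencies are the main difficulty. They are ordinarily handled by Cram\'er's condition, which every discrete distribution violates. The second lemma takes its place.

\begin{lemm}
\label{lemm:high}
Let $B, M > 0$. Then $\chi(t) = O(k^{-B})$ uniformly for $k^{1/8} \leq |t| \leq M \sqrt{k}$. If $k = O(n/\sqrt{\log n})$, the bound holds uniformly for $k^{1/8} \leq |t| \leq k^M$.
\end{lemm}

Together the two lemmas give the main theorem. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

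\begin{theo}
\label{theo:main}
Let $F$ satisfy \eqref{eq:frechet} and \eqref{eq:moment}, and let $k$ be intermediate.
\begin{itemize}
\item[(a)] $Z$ converges in law, with all moments, to a centered normal vector with covariances $2\gamma^2 b_i b_j/(b_i + b_j) = 2\gamma^2/(a_i + a_j)$. Also $\theta(s) \to \gamma$.
\item[(b)] Uniformly in $x \in \RR$,
$$ \PP\left[\frac{\gh_s - \theta(s)}{\sqrt{\Var \gh_s}} \leq x\right] = \Phi(x) + \frac{4 (1 - x^2)}{9 \sqrt{k}} \, \varphi(x) + o\big(k^{-1/2}\big). $$
\item[(c)] If $k = O(n/\sqrt{\log n})$, then for every $q \geq 0$,
$$ \sup_{\mathcal{C}} \big| \PP[Z \in \mathcal{C}] - \cE_q(\mathcal{C}) \big| = O\big(k^{-(q+1)/2}\big), $$
where the supremum runs over the convex Borel subsets of $\RR^d$.
\end{itemize}
\end{theo}

The convergence in law in (a) is close to what Wager's projection argument gives, since his variance calculation does not use \eqref{eq:second}. The substance of the theorem lies in (b) and (c). By (b), the Kolmogorov distance from the standardized estimator to the normal law is asymptotic to $4/(9\sqrt{2\pi k})$. Part (c) contains a local limit theorem at every polynomial scale. For $d = 1$, $s_1 = s$, fixed $x$ and $B$, and $k^{-B} \leq h \to 0$, it gives $\PP[x \leq Z \leq x + h] \sim h \varphi(x/\gamma)/\gamma$, even when $F$ is discrete.

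By (a), $\sqrt{k}(\gh_s - \gamma)$ has a limit law if and only if $\sqrt{k}(\theta(s) - \gamma)$ has a finite limit. The second-order condition is one way of evaluating this bias. The next result recovers Wager's conclusion, extends it to $\rho = 0$, and gives an explicit expansion about $\gamma$.

\begin{coro}
\label{coro:bias}
Suppose in addition that \eqref{eq:second} holds with $\rho \leq 0$. Then $\theta(s) - \gamma \sim \Gamma(1 - \rho) A(s)$.
\begin{itemize}
\item[(a)] If $\sqrt{k} A(n/k) \to \lambda \in \RR$, the variables $\sqrt{k}(\gh_{s_i} - \gamma)$ are asymptotically jointly normal, with means $\lambda \Gamma(1-\rho)(a_i/2)^{-\rho}$ and covariances $2\gamma^2/(a_i + a_j)$. The condition on $k$ in Theorem \ref{theo:main}(c) holds automatically.
\item[(b)] If $k A(n/k) \to \ell \in \RR$ and $v_n = \sum_{j = 1}^n \psi_s(j)^2/j^2$, then, uniformly in $x$,
$$ \PP\left[\frac{\gh_s - \gamma}{\gamma \sqrt{v_n}} \leq x\right] = \Phi(x) + \left\{\frac{4(1-x^2)}{9} - \frac{2^\rho \, \Gamma(1-\rho) \, \ell}{\gamma}\right\} \frac{\varphi(x)}{\sqrt{k}} + o\big(k^{-1/2}\big). $$
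\end{itemize}
\end{coro}

\subsection{A Comparison with the Hill estimator}

For Pareto data the Hill estimator has a gamma distribution, so its analogue of Theorem \ref{theo:main}(b) has $1/3$ in place of $4/9$. In that ideal case it is somewhat closer to normal than the RBM estimator with the same asymptotic variance. The advantage of the RBM estimator is that its expansion persists over the whole model.

Lemma \ref{lemm:rep} shows where the difference comes from. The Hill estimator has the same integral form, with weight $(j/k) 1\{j \leq k\}$. The jump at $j = k$ exposes it to the behavior of $\mu$ on intervals of relative length $k^{-1/2}$, about which \eqref{eq:rv} says very little. The weight $\psi_s$ is smooth, and our proofs use $\mu$ only through intervals of fixed relative length.

\section{Admissible Distributions and Thresholds}

We now show that the hypotheses of Theorem \ref{theo:main} are sharp. The first result is an RBM counterpart of the converse to Hill's consistency due to \citet{mason}.

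\begin{theo}
\label{theo:converse}
Let $F$ be any distribution on $(0,\infty)$ and let $0 < \gamma < \infty$. Then $\gh_s \to \gamma$ in probability along every intermediate sequence if and only if \eqref{eq:frechet} and \eqref{eq:moment} hold.
\end{theo}

\begin{theo}
\label{theo:sharp}
Let $\gamma > 0$, $d = 1$ and $s_1 = s$, and let $k$ be an intermediate sequence that is not $O(n/\sqrt{\log n})$. There is a distribution on $[1,\infty)$ satisfying \eqref{eq:frechet} and \eqref{eq:moment} such that, for all $q \geq 0$ and $\eta > 0$,
$$ \limsup_{n \to \infty} \ k^{1/2 + \eta} \sup_x \big| \PP[Z \leq x] - \cE_q((-\infty, x]) \big| = \infty. $$
\end{theo}

The boundary corresponds to subsamples of size $s \asymp \sqrt{\log n}$, and it has a simple informal explanation. For discrete $F$, the linear part of $n\gh_s$ can lie on a lattice, but the span must be exponentially small in $s$. At the matching frequency, the decay of $\chi$ has to come from the quadratic part. That part supplies about $Ks$ factors of size $e^{-cs}$, where regular variation forces $K \to \infty$ but at no particular rate. The product is guaranteed to be smaller than every power of $n$ only when $s^2$ is at least of order $\log n$.

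\section{Conclusion}

For the RBM estimator, the conditions needed for consistency already give a distribution theory of every order, for all thresholds up to order $n/\sqrt{\log n}$ and no further. Our statements concern a fixed distribution and deterministic thresholds. They do not remove the bias $\theta(s) - \gamma$, and the terms beyond the first involve cumulants that depend on $F$. It would be useful to have corresponding results for studentized or bootstrapped versions of the estimator, and for data-driven thresholds.

\newpage
\section{Appendix: Proofs}

Unless stated otherwise, we work in the setting of Section \ref{sec:main}. The letters $C$ and $c$ denote positive constants that do not depend on $n$, and bounds are asserted for large $n$. We write $\|\cdot\|_p$ for the $L^p$ norm, $(x)_r = x(x-1)\cdots(x-r+1)$, and $\nabla g(j) = g(j+1) - g(j)$.

Let $x_l, x_l'$ be integers, and let $\Delta_l$ subtract from an expression its value with $x_l$ replaced by $x_l'$. Telescoping in each variable gives
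\begin{equation}
\label{eq:box}
\Delta_1 \cdots \Delta_r \, g(j + x_1 + \cdots + x_r) = \prod_{l=1}^r (x_l - x_l') \times \big\{\text{an average of values } \nabla^r g(j')\big\}.
\end{equation}
Each $j'$ is at least the smallest of the $2^r$ arguments on the left, and at most the largest minus $r$.

\subsection{Preparatory Lemmas}

\begin{lemm}
\label{lemm:weights}
Fix $r \geq 1$ and let $\sigma = s_i$. There is a nonincreasing $\varpi : \{0, \ldots, n\} \to [0,1]$ with
\begin{equation}
\label{eq:wbound}
|\nabla^r \psi_\sigma(j)| \leq C k^{-r} \varpi(j) \ \text{ for } 0 \leq j \leq n - r, \qquad \EE \varpi(N(u)) \leq 2 (1-u)^{\sigma/3}.
\end{equation}
Moreover, uniformly on any range $0 \leq j \leq j_n = o(n)$, and with $x = 2j/k$,
\begin{equation}
\label{eq:wasym}
\nabla^r \psi_\sigma(j) = (1 + o(1)) \, (-2b_i/k)^r \, \{(b_i + o(1)) x - r\} \, e^{-(b_i + o(1)) x}.
\end{equation}
\end{lemm}

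\begin{proof}
Pascal's rule and induction on $r$ give
$$ \nabla^r \psi_\sigma(j) = (-1)^r \frac{(\sigma)_r}{(n)_r} \binom{n-r}{\sigma-r}^{-1} \left[ j \binom{n-r-j}{\sigma-r-1} - r \binom{n-r-j}{\sigma-r} \right]. $$
Let $\varpi(j)$ be the probability that $\sigma - r$ draws without replacement from $n-r$ items include at most one of $j$ marked items, and put $\varpi(j) = 0$ for $j > n-r$. The first bound follows. By monotonicity, $\EE\varpi(N(u))$ is at most the probability of at most one success in $\sigma - r$ Bernoulli$(u)$ trials. On that event one half of the trials contains no success, which gives the second bound. For $j = o(n)$ the display equals
$$ (-1)^r \frac{(\sigma)_r}{(n)_r} \left[\frac{j(\sigma - r)}{n - j - \sigma + 1} - r\right] \prod_{l = r}^{\sigma - 1} \Big(1 - \frac{j}{n-l}\Big), $$
and \eqref{eq:wasym} follows from $\sigma/n \sim 2b_i/k$.
\end{proof}

Following \citet{bgz97}, we measure the regularity of a statistic by its iterated differences. Split $V_1, \ldots, V_n$ into $m = \lfloor k/2 \rfloor$ blocks $\xi_1, \ldots, \xi_m$ of sizes between $s$ and $2s$, and let $\xi_i'$ be independent copies. For a function $Y$ of the blocks, let $Y^{(i)}$ be its value with $\xi_i$ replaced by $\xi_i'$. Put $\Delta_i Y = Y - Y^{(i)}$ and $\Delta_\cA = \prod_{i \in \cA} \Delta_i$. We say that a sequence of statistics $Y$ belongs to $\cS(a)$ if
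$$ \max_{|\cA| = r} \|\Delta_\cA Y\|_p = O(k^{a - r}) \ \text{ for all integers } r \geq 0, \ p \geq 1. $$

\begin{lemm}
\label{lemm:smooth}
For $\sigma = s_i$, both $\gh_\sigma$ and $\gh_\sigma^\circ$ belong to $\cS(0)$. Moreover, $(\gh_\sigma - \gh^\circ_\sigma)/\varepsilon_n \in \cS(0)$ for some positive sequence $\varepsilon_n \to 0$.
\end{lemm}

\begin{proof}
Fix $r$ and $p$, let $|\cA| = r$, and put $W(u) = \Delta_\cA \psi_\sigma(N(u))$. We claim that
\begin{equation}
\label{eq:dom}
\|W(u)\|_p \leq C k^{-r} (su)^c (1-u)^{cs}.
\end{equation}
For $r = 0$ this holds because $0 \leq \psi_\sigma \leq 1$ and $\EE \psi_\sigma(N(u)) = \sigma u (1-u)^{\sigma - 1}$.

For $r \geq 1$, let $N_l$ and $N_l'$ count the points of $\xi_l$ and $\xi_l'$ in $(0,u]$. By \eqref{eq:box} and \eqref{eq:wbound},
$$ |W(u)| \leq C k^{-r} \, \varpi(N_{\min}) \prod_{l \in \cA} |N_l - N_l'|, $$
where $N_{\min}$ is the least of $2^r$ variables distributed as $N(u)$. We have $\EE \varpi(N_{\min})^{2p} \leq 2^{r+1} (1-u)^{\sigma/3}$ and $\EE|N_l - N_l'|^{2p} \leq C su (1 + su)^{2p}$. The Cauchy--Schwarz inequality now gives \eqref{eq:dom}, since powers of $1 + su$ are absorbed by decreasing $c$. By Minkowski's inequality and Lemma \ref{lemm:ui}, applied to $\mu$ and $\mu^\circ$, both estimators lie in $\cS(0)$.

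Next let $\nu = \mu - \mu^\circ$, fix $R > 1$, and put $I = (1/(Rs), R/s]$. By \eqref{eq:rv} and the continuity of its limit, $\sup_J |\nu(J)| \to 0$, where $J$ runs over the subintervals of $I$. Let $L - 1$ be the number of points in $(0, R/s]$ that belong to the blocks in $\cA$ or to their copies. On $I$, the step function $W$ is bounded by $C k^{-r} L^r$. Its jump at each of these $L-1$ points is at most twice that bound. Its jump at any other sample point is at most $C k^{-r-1} L^r$, by \eqref{eq:box} applied to $\nabla \psi_\sigma$. Integration by parts gives
$$ \Big| \int_I W \, d\nu \Big| \leq C k^{-r} L^r \big(L + N(R/s)/k\big) \sup_J |\nu(J)|. $$
All moments of $L$ and $N(R/s)/k$ are bounded, so the right side is $o(k^{-r})$ in $L^p$. By \eqref{eq:dom} and Lemma \ref{lemm:ui}, the integral outside $I$ is an arbitrarily small multiple of $k^{-r}$ in $L^p$ when $R$ is large. Hence $\max_{|\cA| = r} \|\Delta_\cA (\gh_\sigma - \gh^\circ_\sigma)\|_p = o(k^{-r})$. There are countably many pairs $(r,p)$, so one sufficiently slow sequence $\varepsilon_n$ serves for all of them.
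\end{proof}

The next lemma uses the differential equation method of \citet{tikhomirov} and a resampling covariance identity of the kind used by \citet{chatterjee}. We iterate the identity, much as \citet{np} do for Gaussian functionals.

\begin{lemm}
\label{lemm:abstract}
Let $T \in \cS(0)$, and let $W = \sqrt{k}(T - \EE T)$ have cumulants $\kappa_r$ and characteristic function $f$. Then $\kappa_r = O(k^{1 - r/2})$ for $r \geq 2$. If $\liminf \kappa_2 > 0$, then $f$ and the Edgeworth approximations of $W$ satisfy the inequality of Lemma \ref{lemm:low}.
\end{lemm}

\begin{proof}
Note that $W \in \cS(1/2)$. For $Y \in \cS(a)$, let $M_i = \EE[Y \mid \xi_1, \ldots, \xi_i] - \EE[Y \mid \xi_1, \ldots, \xi_{i-1}]$. With $\EE'$ denoting integration over the copies, put
$$ Y_l = \sum_{i=1}^m M_i \, \EE'[(\Delta_i W)^l], \qquad l \geq 1. $$
We first check that $Y_l \in \cS(a - l/2)$. Let $D_i = \mathrm{Id} - \EE_i$, where $\EE_i$ integrates out $\xi_i$, and let $D_\cA = \prod_{i \in \cA} D_i$. For any statistic $G$, the identities $D_\cA G = \EE' \Delta_\cA G$ and $\Delta_\cA G = \Delta_\cA D_\cA G$ give
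$$ \|D_\cA G\|_p \leq \|\Delta_\cA G\|_p \leq 2^{|\cA|} \|D_\cA G\|_p. $$
Let $|\cA| = r$ and $i \notin \cA$. Since $M_i = \EE_{i+1} \cdots \EE_m D_i Y$ and these operators commute, $\|\Delta_\cA M_i\|_p = O(k^{a - 1 - r})$. The product rule $\Delta_j(GH) = (\Delta_j G) H + G^{(j)} \Delta_j H$ and H\"older's inequality give $\|\Delta_\cA \EE'(\Delta_i W)^l\|_p = O(k^{-l/2 - r})$. By the same rule, $\Delta_\cA$ of the $i$-th summand of $Y_l$ is $O(k^{a - 1 - l/2 - r})$ in $L^p$. For each of the $r$ summands with $i \in \cA$, the inequality $\|\Delta_\cA G\|_p \leq 2 \|\Delta_{\cA \setminus \{i\}} G\|_p$ gives $O(k^{a - l/2 - r})$. Summing over $i$ completes the check.

We now claim that, for every $L \geq 0$, every $a$ and every $Y \in \cS(a)$, there are numbers $c_j = O(k^{a - j/2})$ such that, uniformly in $t \in \RR$,
\begin{equation}
\label{eq:iterate}
\EE[Y e^{\ii t W}] = f(t) \sum_{0 \leq j < L} c_j (\ii t)^j + O\big(|t|^L k^{a - L/2}\big).
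\end{equation}
This is trivial for $L = 0$. For $L \geq 1$, note that $\EE[M_i e^{\ii t W^{(i)}}] = 0$, because $W^{(i)}$ does not involve $\xi_i$. Taylor's formula therefore gives
\begin{align*}
\EE[Y e^{\ii t W}] - f(t) \, \EE Y &= \sum_i \EE\big[M_i e^{\ii t W} (1 - e^{-\ii t \Delta_i W})\big] \\
&= - \sum_{l=1}^{L-1} \frac{(-\ii t)^l}{l!} \, \EE[Y_l e^{\ii t W}] + O\big(|t|^L k^{a - L/2}\big).
\end{align*}
Applying the induction hypothesis to $Y_l$, with $L - l$ in place of $L$, proves \eqref{eq:iterate}.

Take $Y = W$, so that the left side of \eqref{eq:iterate} is $-\ii f'(t)$. For fixed $n$, divide by $f(t)$ and compare Taylor coefficients at $t = 0$. This gives $c_j = \kappa_{j+1}/j!$, and hence the cumulant bound. With $K(t) = \sum_{r=2}^L \kappa_r (\ii t)^r/r!$, we can rewrite \eqref{eq:iterate} as
$$ f'(t) = K'(t) f(t) + O\big(|t|^L k^{(1-L)/2}\big). $$
If $\liminf \kappa_2 > 0$, the real part of $K(t)$ decreases in $|t|$ for $|t| \leq k^{1/8}$. Solving the equation on that range gives
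$$ |f(t) - e^{K(t)}| \leq C |t|^{L+1} k^{(1-L)/2} \leq C |t| \, k^{1/2 - 3L/8}. $$
Choose $L \geq q + 2$ so large that this is $O(|t| k^{-B})$.

Finally, on the circle $|z| = \sqrt{k}/(1 + |t|)^3$, whose radius exceeds $2$, the sum $\sum_{r=3}^L z^{r-2} \kappa_r (\ii t)^r/r!$ is $O(\min\{1, |t|\})$. By Cauchy's estimates, its exponential at $z = 1$ differs from $\sum_{j \leq q} P_j(t)$ by at most $C |t| (1 + |t|)^{3q+3} k^{-(q+1)/2}$. Multiplying by $e^{-\kappa_2 t^2/2}$ finishes the proof.
\end{proof}

The last preparatory lemma bounds the contribution of one interval to the characteristic function. Its first step is Weyl's differencing, in the probabilistic form introduced by \citet{gotze}. The measure $\mu$ may be atomic.

\begin{lemm}
\label{lemm:local}
Fix an integer $r \geq 1$ and $\Lambda \geq 1$. Let $J = (a,b] \subset (0,1)$ have middle third $J_0$, with $\mu(J) \leq \Lambda$ and $\mu(J_0) \geq 1/\Lambda$. Let $0 \leq j_0 < j_1 \leq n$, let $\varepsilon, \beta \in (0,1)$, and put $R = \lceil \varepsilon^{-2} \beta^{-2/r} \rceil$. Let $g$ be a real function on the integers. Suppose that $\nabla^r g$ has constant sign on $[j_0, j_1]$ and that, on this range,
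$$ \beta \leq |\nabla^r g| \leq \frac{\beta}{\varepsilon}, \qquad |\nabla^{r+1} g| \leq \frac{\beta}{\varepsilon k}, \qquad R \leq \min\Big\{k \varepsilon^{r+2}, \ \frac{j_1 - j_0}{r}\Big\}. $$
Suppose also that either (i) $R \geq \varepsilon^{-4r-2}$, or (ii) $r = 1$ and $|\nabla g| \leq 1/\Lambda$ on $[j_0, j_1]$. Then $Y_J = \int_J g(N(u)) \, \mu(du)$ satisfies
$$ \big| \EE[e^{\ii Y_J} \mid N(a) = j_0, \, N(b) = j_1] \big|^{2^r} \leq C \varepsilon, $$
where $C$ depends only on $r$ and $\Lambda$.
\end{lemm}

\begin{proof}
We may assume that $\varepsilon$ is small in terms of $r$ and $\Lambda$. Note that $\varepsilon^{-r} \leq \beta R^{r/2} \leq C \varepsilon^{-r}$.

Given the counts, the points in $J$ are independent and uniform. Select $r$ disjoint groups of $R$ points and condition on the others. Then $N = N_0 + N_1 + \cdots + N_r$ on $J$, where $N_l$ counts group $l$ and $N_0$ is fixed. Take an independent copy of each group and put $h_l = N_l - N_l'$. Applying the Cauchy--Schwarz inequality once per group gives
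$$ |\EE e^{\ii Y_J}|^{2^r} \leq \EE \exp(\ii \Delta_1 \cdots \Delta_r Y_J). $$
Define
$$ w(u) = \nabla^r g(N_0(u)), \quad \omega(u) = \frac{\min\{u - a, b - u\}}{b - a}, \quad S_l = \int_J h_{l+1} \cdots h_r \, \omega^l w \, d\mu \quad (0 \leq l \leq r). $$
By \eqref{eq:box} and $\EE|h_l(u)| \leq \sqrt{R}$,
$$ \EE|\Delta_1 \cdots \Delta_r Y_J - S_0| \leq \Lambda \, rR \, \frac{\beta}{\varepsilon k} \, R^{r/2} \leq C \varepsilon. $$
So it suffices to show that $\EE e^{\ii S_0} \leq C \varepsilon$.

Let $l \geq 1$, and condition on $h_{l+1}, \ldots, h_r$. Then $S_{l-1}$ is a sum of $R$ independent copies of $f_l(V) - f_l(V')$, where $V, V'$ are independent and uniform on $J$, and
$$ f_l(v) = \int_{[v,b]} h_{l+1} \cdots h_r \, \omega^{l-1} w \, d\mu. $$
Let $e = 1$ on the left half of $J$ and $e = -1$ on the right half. Then $\EE e(V) = 0$ and $\EE[e(V) 1\{V \leq u\}] = \omega(u)$. Thus $\EE[e(V) f_l(V)] = S_l$, and
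\begin{equation}
\label{eq:varlow}
\Var f_l(V) \geq S_l^2.
\end{equation}

Put $c_0 = 3^{-r}/\Lambda$ and consider the events
$$ \Omega_l = \Big\{ |S_l| \geq c_0 \beta (\varepsilon \sqrt{R})^{r-l}, \ \ \sup_J |h_i| \leq \sqrt{R}/\varepsilon \text{ for } l < i \leq r \Big\}. $$
The event $\Omega_r$ is certain, because $w$ has constant sign and $\omega \geq 1/3$ on $J_0$. On $\Omega_l$, the oscillation of $f_l$ satisfies
\begin{equation}
\label{eq:osc}
\osc f_l \leq \Lambda \, (\beta/\varepsilon) \, (\sqrt{R}/\varepsilon)^{r-l} \leq C \varepsilon^{1 - 2r} |S_l|.
\end{equation}
If $l \geq 2$, then (i) applies. The Berry--Esseen theorem, \eqref{eq:varlow} and \eqref{eq:osc} give, on $\Omega_l$,
$$ \PP\big[\, |S_{l-1}| \leq \varepsilon \sqrt{R} \, |S_l| \ \big| \ h_{l+1}, \ldots, h_r \big] \leq \varepsilon + C \varepsilon^{1-2r} R^{-1/2} \leq C \varepsilon. $$
Also $\EE \sup |h_l| \leq C \sqrt{R}$ by the Dvoretzky--Kiefer--Wolfowitz inequality, so $\PP[\sup|h_l| > \sqrt{R}/\varepsilon] \leq C\varepsilon$. Descending from $l = r$, we obtain $\PP[\Omega_1] \geq 1 - C \varepsilon$.

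On $\Omega_1$ we have $\osc f_1 \leq 1$. This is immediate under (ii). Under (i), the first bound in \eqref{eq:osc} is at most $C \varepsilon^{-2r} R^{-1/2} \leq C \varepsilon$. Since $\cos y \leq 1 - y^2/3$ for $|y| \leq 1$, it follows that, on $\Omega_1$,
$$ \EE[e^{\ii S_0} \mid h_2, \ldots, h_r] = \big\{\EE \cos (f_1(V) - f_1(V'))\big\}^R \leq e^{-2 R S_1^2/3} \leq e^{-c/\varepsilon^2}. $$
The conditional expectation lies in $[0,1]$ everywhere, so $\EE e^{\ii S_0} \leq C \varepsilon$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Lemma \ref{lemm:rep}]
Almost surely the $V_i$ are distinct and avoid the atoms of $\mu$. The top log-spacing of a subsample is then the $\mu$-measure of the set of $u$ for which exactly one of its $V_i$ lies in $(0,u]$. The fraction of subsamples with this property is $\psi_s(N(u))$, and its expectation is $su(1-u)^{s-1}$.
\end{proof}

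\begin{proof}[Proof of Lemma \ref{lemm:low}]
Let $T = \sum t_i \gh_{s_i}$ and $T^\circ = \sum t_i \gh^\circ_{s_i}$. By Lemma \ref{lemm:smooth}, $T = T^\circ + \varepsilon_n Y$ with $T^\circ, Y \in \cS(0)$ and $\varepsilon_n \to 0$. The $r$-th cumulant of $T^\circ + zY$ is a polynomial in $z$ of degree at most $r$. By Lemma \ref{lemm:abstract} it is $O(k^{1-r})$ at $z = 0, \ldots, r$, so all its coefficients are $O(k^{1-r})$. Hence the $r$-th cumulants of $T$ and $T^\circ$ differ by $o(k^{1-r})$.

By R\'enyi's representation, the variables $E_j = j \log(V_{j+1,n}/V_{j,n})$, $1 \leq j < n$, are independent standard exponentials. Moreover,
\begin{equation}
\label{eq:pareto}
\gh^\circ_\sigma = \gamma \sum_j w_\sigma(j) E_j, \qquad w_\sigma(j) = \frac{\psi_\sigma(j)}{j} = \frac{\sigma}{n} \prod_{l=1}^{\sigma - 1} \Big(1 - \frac{j-1}{n-l}\Big)_+.
\end{equation}
So the $r$-th cumulant of $T^\circ$ is $(r-1)! \, \gamma^r \sum_j (\sum_i t_i w_{s_i}(j))^r$. The quantity $(k/2) w_{s_i}(j)$ is at most $C e^{-cj/k}$, and it tends to $b_i e^{-b_i x}$ when $2j/k \to x$. Dominated convergence gives \eqref{eq:cum}.

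The functions $e^{-b_i x}$ are linearly independent, so the limiting covariance matrix is positive definite. Lemma \ref{lemm:abstract} therefore applies to $\langle e_n, Z \rangle$ for every sequence of unit vectors $e_n$, with a common lower bound on the variance. This gives the stated inequality uniformly in the direction of $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:high}]
It suffices to show that, for any choice of $t = t_n$ in the stated range along a subsequence, $\chi(t) = O(k^{-B})$ along a further subsequence. We pass to subsequences freely. Write $t = \tau \sqrt{k} \, e$ with $\tau > 0$ and $|e| = 1$. We may assume that $e \to e^*$, that $\log \tau/\log k \to \alpha \in [-3/8, \infty)$, and that $(\log_+ \tau)/s$ converges in $[0, \infty]$. Up to an additive constant,
$$ \langle t, Z \rangle = \int g(N(u)) \, \mu(du), \qquad g = \tau k \sum_i e_i \psi_{s_i}. $$
By \eqref{eq:wbound}, $|\nabla^r g| \leq C \tau k^{1-r}$.

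In each case below we choose $O(\log k)$ disjoint intervals $J$. Their endpoints $u$ satisfy $u \to 0$ and $k^{1 - o(1)} \leq nu \leq k \log k$. The ratio of the endpoints of each interval stays bounded away from $1$ and $\infty$, so by \eqref{eq:rv} the conditions on $\mu$ in Lemma \ref{lemm:local} hold with a fixed $\Lambda$.

By Bernstein's inequality, outside an event of probability $O(\exp(-k^{1/3}))$, we have $|N(u) - nu| \leq k^{3/4}$ at all endpoints. We condition on such counts. For $u \in J$ and $j = N(u)$, the variable $x = 2j/k$ of \eqref{eq:wasym} then lies in $sJ$, up to an error $O(k^{-1/4})$. Given the counts, the variables $Y_J$ and the integral over the remaining set are independent. The conditional characteristic function is therefore bounded by the product of the bounds for the intervals. This use of conditional independence is familiar from \citet{gh}.

\medskip\noindent\emph{Case 1: $\alpha \neq 0$.}
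Put $r = \lfloor \alpha \rfloor + 2$. Then $r/2 - 1 < \alpha < r - 1$, so $\vartheta = 2(r - 1 - \alpha)/r$ lies in $(0,1)$. By \eqref{eq:wasym}, for bounded $x$,
$$ \nabla^r g(j) = \tau k (-2/k)^r \Big\{ \sum_i e_i^* b_i^r (b_i x - r) e^{-b_i x} + o(1) \Big\}. $$
The sum does not vanish identically, since the $b_i$ are distinct. Choose a compact interval $I \subset (0,\infty)$ of positive length on which it has no zero, and divide $I/s$ into $K$ equal intervals.

Take $\beta = c \tau k^{1-r}$ with $c$ small, and $\varepsilon = k^{-\eta}$. Then $R = k^{\vartheta + 2\eta + o(1)}$, and each interval holds at least a constant multiple of $k$ points. If $\eta > 0$ is small in terms of $r$ and $\vartheta$, Lemma \ref{lemm:local} applies with alternative (i). The product of the bounds is $O(k^{-K\eta/2^r})$. As $\eta$ does not depend on $K$, this is $O(k^{-B})$ for large $K$.

\medskip\noindent\emph{Case 2: $\alpha = 0$ and $\log_+ \tau = o(s)$.}
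Choose $L \to \infty$ with $\log_+ \tau = o(L)$ and $L = o(\min\{s, \log k\})$. We may assume that $-L^{-1} \log |e_i| \to c_i \in [0,\infty]$, and then $\min c_i = 0$. The lines $c_i + b_i z$ with $c_i < \infty$ have distinct slopes. So there is a compact interval $I \subset (0,\infty)$ of positive length on which one of them, say the $i$-th, is strictly lowest.

For $x = zL$ with $z$ in a small neighborhood of $I$, \eqref{eq:wasym} shows that the $i$-th term dominates $\nabla g$. Thus $\nabla g$ has constant sign there, and
$$ |\nabla g(j)| = \tau \exp\{-(c_i + b_i z + o(1)) L\}. $$
This tends to zero and is at least $k^{-o(1)}$. Also $|\nabla^2 g| \leq k^{-1 + o(1)}$. Divide $IL/s$ into $K$ equal intervals. Lemma \ref{lemm:local} applies with alternative (ii), $r = 1$, $\beta = k^{-1/20}$, $\varepsilon = k^{-1/10}$ and $R = \lceil k^{3/10} \rceil$. The product of the bounds is $O(k^{-K/20})$, which suffices for large $K$.

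If $|t| \leq M\sqrt{k}$, then $\tau \leq M$, and one of these two cases occurs. This proves the first assertion.

\medskip\noindent\emph{Case 3: $\alpha = 0$ and $\log \tau \geq cs$.}
Here we use the assumption on $k$, which says that $s^2 \geq c \log n$. Newton's formula gives
$$ \nabla^2 g(j) = \sum_{l=0}^{d-1} \binom{j}{l} \nabla^{l+2} g(0) + O\big(\tau k^{-1} (j/k)^d\big). $$
By \eqref{eq:wasym}, the numbers $g_l = \tau^{-1} k^{l+1} |\nabla^{l+2} g(0)|$ converge to $2^{l+2} (l+2) |\sum_i e_i^* b_i^{l+2}|$. By the Vandermonde determinant, these $d$ limits are not all zero. We may therefore assume that $-\log g_l/\log \tau \to c_l \in [0,\infty]$, with $\min c_l = 0$.

At $x = \tau^{-z}$, the $l$-th term in Newton's formula has modulus $(\tau/k) \tau^{-c_l - lz + o(1)}$ if $c_l < \infty$, and is negligible otherwise. The remainder is $O((\tau/k)\tau^{-dz})$. Choose a compact interval $I \subset (0, 1/(20d))$ of positive length on which one of the lines $c_l + lz$ is strictly lowest. That line is at most $(d-1)z$, so its term dominates the other terms and the remainder.

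Put $\varepsilon = \tau^{-1/20}$ and $\beta = C \varepsilon \tau/k$, with $C$ large. For $z$ in a small neighborhood of $I$, the function $\nabla^2 g$ has constant sign, $\beta \leq |\nabla^2 g| \leq \beta/\varepsilon$, and $|\nabla^3 g| \leq \beta/(\varepsilon k)$. With $r = 2$ we have $R \asymp k \varepsilon^{17}$. Since $\tau \to \infty$ and $\tau = k^{o(1)}$, it follows that $\varepsilon^{-10} \leq R \leq k \varepsilon^4$.

Fix $h \in (0,1)$ and fill $\{\tau^{-z}/s : z \in I\}$ with consecutive intervals $(u, (1+h)u]$. There are at least $c h^{-1} \log \tau$ of them, with $c$ independent of $h$. Each holds at least $h k \varepsilon/4 \geq 2R$ points. By Lemma \ref{lemm:local} with alternative (i), each contributes a factor at most $(C\varepsilon)^{1/4} \leq \tau^{-1/100}$. The product is at most
$$ \exp\{-c h^{-1} (\log \tau)^2\} \leq \exp(-c' s^2/h) \leq n^{-c''/h}, $$
with $c, c', c''$ independent of $h$. Taking $h$ small completes the proof.
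\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
(a) By \eqref{eq:cum}, the covariances have the stated limits and all higher cumulants tend to zero, so the method of moments applies. By Lemma \ref{lemm:smooth}, $\theta(s) - \gamma = \EE[\gh_s - \gh_s^\circ] \to 0$.

(b) Take $d = 1$ and $s_1 = s$. Esseen's smoothing inequality \citep[XVI.3]{feller} gives
$$ \sup_x \big|\PP[Z \leq x] - \cE_1((-\infty,x])\big| \leq \frac{1}{\pi} \int_{|t| \leq M\sqrt{k}} \frac{|\chi(t) - \widehat{\cE}_1(t)|}{|t|} \, dt + \frac{C}{M \sqrt{k}}, $$
with $C$ independent of $M$. By Lemmas \ref{lemm:low} and \ref{lemm:high} and the Gaussian decay of $\widehat{\cE}_1$, the integral is $O(1/k)$. As $M$ is arbitrary, the left side is $o(k^{-1/2})$. Writing $\kappa_r = \kappa_r(1)$, we have
$$ \cE_1((-\infty, x \sqrt{\kappa_2}]) = \Phi(x) + \frac{\kappa_3}{6 \kappa_2^{3/2}} (1 - x^2) \varphi(x). $$
By \eqref{eq:cum}, $\kappa_2 \to \gamma^2$ and $\sqrt{k} \, \kappa_3 \to 8\gamma^3/3$, which gives the coefficient $4/9$.

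(c) Put $q' = q + 2d$ and $h = k^{-(q+1)}$. Let $Y$ be an independent random vector with all moments finite and with characteristic function supported in the unit ball. Let $\mathcal{K}$ be the law of $h^2 Y$. By Lemmas \ref{lemm:low} and \ref{lemm:high},
$$ \int_{|t| \leq h^{-2}} |\chi(t) - \widehat{\cE}_{q'}(t)| \, dt = O\big(k^{-d - (q+1)/2}\big). $$
By Fourier inversion, this bounds the uniform distance between the densities of $Z + h^2 Y$ and $\cE_{q'} * \mathcal{K}$. Both measures have bounded absolute moments of every order, so their variation outside the ball of radius $k$ is $O(h)$. Their total variation distance is therefore $O(k^{-(q+1)/2})$.

By \eqref{eq:cum}, the coefficients of $P_j$ are $O(k^{-j/2})$. Hence the density of $\cE_{q'}$ and its gradient are bounded by a constant multiple of a fixed isotropic normal density. It follows that, in total variation, $\cE_{q'} * \mathcal{K} - \cE_{q'} = O(h^2)$ and $\cE_{q'} - \cE_q = O(k^{-(q+1)/2})$.

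Let $\mathcal{C}^+$ and $\mathcal{C}^-$ be the outer and inner parallel sets of $\mathcal{C}$ at distance $h$. Since $\PP[h^2 |Y| \geq h] = O(h)$,
$$ \PP[Z + h^2 Y \in \mathcal{C}^-] - O(h) \leq \PP[Z \in \mathcal{C}] \leq \PP[Z + h^2 Y \in \mathcal{C}^+] + O(h). $$
A fixed isotropic normal law gives mass $O(h)$ to $\mathcal{C}^+ \setminus \mathcal{C}^-$, uniformly over convex $\mathcal{C}$ \citep[Corollary 3.2]{br}. The same is then true of $|\cE_{q'}|$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:bias}]
The bias calculation follows that of \citet{wager}. Under \eqref{eq:second}, $|A|$ is regularly varying with index $\rho$. Drees's inequality \citep[Theorem B.2.18]{dhf} provides $A_0 \sim A$ such that, for every $\varepsilon > 0$, all large $t$ and all $y \geq 1$,
$$ \Big| \frac{\log U(ty) - \log U(t) - \gamma \log y}{A_0(t)} - \frac{y^\rho - 1}{\rho} \Big| \leq \varepsilon y^{\rho + \varepsilon}. $$
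The first numerator equals $H_s - H_s^\circ$ when $t = 1/V_{2,s}$ and $y = V_{2,s}/V_{1,s}$. This $y$ is standard Pareto and independent of $t$. So, given $t$ and as $t \to \infty$, the difference $H_s - H_s^\circ$ has mean $(1 + o(1)) A(t)/(1 - \rho)$ and second moment $O(A(t)^2)$.

The density of $s V_{2,s}$ tends to $x e^{-x}$ and is at most $x e^{-x/2}$ for $s \geq 4$. For fixed $t_0 > 1$, the event $\{t \leq t_0\}$ has probability exponentially small in $s$. Its contribution is negligible, because $\|H_s\|_4 \leq \int \{su(1-u)^{s-1}\}^{1/4} d\mu = O(1)$ by Lemma \ref{lemm:ui}, and likewise for $H_s^\circ$. Potter's bounds for $|A|$ and dominated convergence now give
\begin{equation}
\label{eq:bias}
\frac{\theta(s) - \gamma}{A(s)} \to \frac{\Gamma(2 - \rho)}{1 - \rho} = \Gamma(1 - \rho), \qquad \EE(H_s - H_s^\circ)^2 = O(A(s)^2).
\end{equation}

Since $A(s_i) \sim (2 b_i)^\rho A(n/k)$, the limit law in (a) follows from Theorem \ref{theo:main}(a). Also $|A(s)| \geq s^{\rho - 1}$ eventually, so $k = O(s^{2 - 2\rho})$. Thus $s \geq n^c$, and the condition of Theorem \ref{theo:main}(c) holds.

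For (b), \eqref{eq:pareto} gives $\Var \gh_s^\circ = \gamma^2 v_n \sim \gamma^2/k$. The variance of a $U$-statistic of degree $s$ is at most $s/n$ times that of its kernel \citep{hoeffding}. By \eqref{eq:bias}, therefore, $\sqrt{\Var \gh_s} = \gamma \sqrt{v_n} \, (1 + O(1/k))$ and
$$ \frac{\theta(s) - \gamma}{\gamma \sqrt{v_n}} = \frac{2^\rho \, \Gamma(1-\rho) \, \ell + o(1)}{\gamma \sqrt{k}}. $$
Substituting these into Theorem \ref{theo:main}(b) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:converse}]
Sufficiency follows from Theorem \ref{theo:main}(a). For necessity, we first show that $\theta(s) \to \gamma$. Otherwise there are $\varepsilon > 0$ and $\sigma_l \uparrow \infty$ with $|\theta(\sigma_l) - \gamma| > 2\varepsilon$. For fixed $s$, the law of large numbers for $U$-statistics gives $\gh_s \to \theta(s)$; if $\theta(s) = \infty$, this follows by truncating the nonnegative kernel. So we can choose increasing $n_l \geq l \sigma_l$ such that $\PP[|\gh_{\sigma_l} - \gamma| > \varepsilon] \geq 1/2$ at sample size $n_l$. The intermediate sequence $s(n) = \sigma_l$, $n_l \leq n < n_{l+1}$, contradicts consistency.

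Now $\theta(s)/s$ is the Laplace transform, at $s - 1$, of the image of $u \, \mu(du)$ under $u \mapsto -\log(1-u)$. By monotonicity, this transform is asymptotic to $\gamma/s$ along real arguments too. Karamata's Tauberian theorem \citep[XIII.5]{feller} gives $\int_{(0,u]} v \, \mu(dv) \sim \gamma u$ as $u \downarrow 0$. Integration by parts yields \eqref{eq:rv}, and hence \eqref{eq:frechet}.

Finally, $\theta(s) < \infty$ for some $s$. Hence $(1-u)^{s-1} \mu((1/2, u])$ is bounded, and $Q(u) \geq -C(1-u)^{1-s}$. The negative part of $\log X_1$ therefore has moments of all orders below $1/(s-1)$. The positive part has all moments by \eqref{eq:frechet}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sharp}]
There is an infinite set $\mathcal{N}$ of sample sizes along which $s^2 = o(\log n)$. We construct an atomic measure $\mu$ in stages, and let $\log X = \mu((V,1))$. Start with $u_0 = 1/2$ and no mass on $(u_0, 1)$. Before stage $l \geq 1$, the measure is fixed on $(u_{l-1}, 1)$, where $u_{l-1}$ is rational. It has finitely many atoms there, with rational positions and masses. Within stage $l$, constants may depend on $l$ and on the earlier stages, but not on $n$.

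\medskip\noindent\emph{A provisional measure.}
Take a large $n \in \mathcal{N}$ and put $G(u) = su(1-u)^{s-1}$, so that $G'(u) = s(1-u)^{s-2}(1 - su)$. Place new atoms at $p_j = u_{l-1} (1 + 1/l)^{-j}$, $j \geq 0$.

Each $G'(p_j)$ is either zero or at least $e^{-Cs}$ in modulus. Indeed, $(1 - p_j)^{s-2} \geq 2^{-s}$. Moreover, either $1 - s p_j \geq 1/2$, or $j \leq C \log s$ and the denominator of $p_j$ is at most $s^C$. For the old atoms $p$, the rational numbers $G'(p) \mu(\{p\})$ have a common denominator at most $e^{Cs}$. We can thus choose a positive integer $D \leq e^{Cs}$ and rational new masses such that
\begin{equation}
\label{eq:lattice}
\Big| \frac{\mu(\{p_j\})}{\gamma \log(1 + 1/l)} - 1 \Big| \leq \frac{1}{l} \ \text{ for all } j, \qquad D \, G'(p) \, \mu(\{p\}) \in \ZZ \ \text{ for every atom } p.
\end{equation}
This provisional measure satisfies $\int \sqrt{u} \, d\mu \leq C$, and hence $\|H_s\|_2 \leq C \sqrt{s}$.

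\medskip\noindent\emph{Its characteristic function.}
Put $\eta_i(u) = 1\{V_i \leq u\} - u$. Expanding the kernel as a multilinear function of the indicators gives the Hoeffding decomposition
$$ \gh_s = \theta(s) + \sum_{r=1}^s \frac{1}{(n)_r} \int G^{(r)}(u) \sum_{i_1 < \cdots < i_r} \eta_{i_1}(u) \cdots \eta_{i_r}(u) \, \mu(du). $$
Multiply it by $2\pi D n$. By \eqref{eq:lattice}, the term $r = 1$ becomes constant modulo $2\pi$.

The variance of the $r$-th term of the decomposition is $(s)_r/(n)_r$ times the variance of the order-$r$ part of the kernel. After multiplication, the terms with $r \geq 3$ therefore have total $L^2$ norm at most $2\pi D n (s/n)^{3/2} \|H_s\|_2 \leq e^{Cs} n^{-1/2}$.

With $\alpha_n = n^{-1/2} \sum_i \eta_i$, the term $r = 2$ becomes
$$ \pi D \, \frac{n}{n-1} \int G''(u) \Big\{ \alpha_n(u)^2 - \frac{1}{n} \sum_i \eta_i(u)^2 \Big\} \mu(du). $$
The average in braces is within $\sqrt{u/n}$ of its mean in $L^2$. By \citet{kmt}, $\alpha_n$ can be coupled with a Brownian bridge $\mathbb{B}$ so that $\| \sup_u |\alpha_n - \mathbb{B}| \|_2 \leq C n^{-1/2} \log n$. Then $\EE|\alpha_n(u)^2 - \mathbb{B}(u)^2| \leq C \sqrt{u} \, n^{-1/2} \log n$. Since $|G''| \leq C s^3$, we obtain
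$$ \big|\EE e^{2\pi \ii D n \gh_s}\big| \geq \Big| \EE \exp\Big( \ii \pi D \int G'' \, \mathbb{B}^2 \, d\mu \Big) \Big| - e^{Cs} n^{-1/3}. $$

The Gaussian quadratic form $\pi D \int G'' \mathbb{B}^2 d\mu$ is distributed as $\sum_i \lambda_i \zeta_i^2$, with independent standard normal $\zeta_i$ and eigenvalues ordered by decreasing modulus. The $i - 1$ rightmost atoms contribute a form of rank less than $i$. The others contribute a form of norm at most $\pi D \sum |G''(p)| \, p \, \mu(\{p\}) \leq e^{Cs - i/C}$. Hence $|\lambda_i| \leq e^{Cs - i/C}$, and the first term on the right equals
$$ \prod_i (1 + 4\lambda_i^2)^{-1/4} \geq e^{-Cs^2}. $$
Since $s^2 = o(\log n)$, we can fix $n = n_l \in \mathcal{N}$, larger than the earlier choices, such that $D \leq n^{1/l}$ and $|\EE e^{2\pi \ii D n \gh_s}| \geq 3 n^{-1/l}$. Choose $u_l = p_j$, with $j \geq 1$, so small that $n u_l \leq n^{-1/l}$. Keep the atoms in $(u_l, 1)$ and pass to the next stage.

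\medskip\noindent\emph{The final measure.}
The first condition in \eqref{eq:lattice} and the shrinking mesh give \eqref{eq:rv}. Since $X \geq 1$, \eqref{eq:moment} also holds. At sample size $n = n_l$, the estimators built from the provisional and final measures agree unless some $V_i \leq u_l$, which has probability at most $n^{-1/l}$. Put $T = 2\pi D n/\sqrt{k}$. Along $n_l$, the final distribution therefore satisfies
$$ T = k^{1/2 + o(1)}, \qquad |\chi(T)| \geq k^{-o(1)}. $$
Let $\epsilon_n$ be the supremum in the statement, and put $R = k^{\eta/2}$. By Lemma \ref{lemm:low}, the law of $Z$ and the measure $|\cE_q|$ have bounded second moments. Integrating by parts on $[-R, R]$ gives
$$ |\chi(T) - \widehat{\cE}_q(T)| \leq (2 + 2RT) \, \epsilon_n + O(R^{-2}). $$
As $\widehat{\cE}_q(T)$ is smaller than every power of $k$, it follows that $\epsilon_n \geq k^{-1/2 - \eta/2 - o(1)}$ along $n_l$.
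\end{proof}

\subsection{Uniform Integrability}

It remains to justify the integrations against $\mu$. This is the only step of Theorem \ref{theo:main} that uses \eqref{eq:moment}.

\begin{lemm}
\label{lemm:ui}
Assume \eqref{eq:frechet} and \eqref{eq:moment}. For $c > 0$, put $g_s(u) = (su)^c (1-u)^{cs}$. Then
$$ \limsup_{s \to \infty} \int g_s \, d\mu < \infty, \qquad \lim_{R \to \infty} \limsup_{s \to \infty} \int_{\{u \,:\, su \notin (1/R, R]\}} g_s \, d\mu = 0. $$
\end{lemm}

\begin{proof}
By \eqref{eq:rv}, there is a $u_0 \in (0,1)$ such that $\mu((u/2, u]) \leq C$ for $u \leq u_0$. The part of $(0, u_0]$ on which $2^j < su \leq 2^{j+1}$ contributes at most $C 2^{cj} \exp(-c 2^j)$. These bounds do not depend on $s$, and they are summable over $j \in \ZZ$.

By \eqref{eq:moment} and monotonicity, $Q(u) \geq -C(1-u)^{-1/\delta}$. For $L > 1/\delta$, Fubini's theorem then gives
$$ \int_{(u_0,1)} (1-u)^L \, \mu(du) = L \int_{u_0}^1 \{Q(u_0) - Q(u)\} (1-u)^{L-1} \, du < \infty. $$
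Thus $(u_0, 1)$ contributes $O(s^c (1 - u_0)^{cs - L})$, which tends to zero.
\end{proof}

\end{document}
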